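\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,xcolor}
\usepackage{mdframed}
\mdfdefinestyle{callout}{linewidth=1pt,backgroundcolor=black!8}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{The Worst-case Price of Linear Fusion in\\
Overlapping Covariance Intersection Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Overlapping covariance intersection (OCI) fuses estimates whose joint
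covariance is known only through bounds on some of its components. Like other
covariance intersection methods, it uses a linear gain. We determine the
worst-case cost of this restriction, up to absolute constants. Linear rules are
compared with arbitrary, possibly biased, rules through the fixed bound on the
mean square error matrix that they guarantee for all admissible error
distributions. For state dimension at most $n$ and at most $M$ covariance
bounds, the largest factor lost by the best linear rule is of order
$\min\{\log M,\log^2 n\}$. Thus even an exact solution of the OCI problem can be
worse than a nonlinear rule by an arbitrarily large factor. On suitable
instances this order is attained by a convex regression with logarithmic
weights. The upper bound $O(\log^2 n)$ holds for every convex set of admissible
covariances and any number of estimates. The constants are large, but a strict
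improvement over linear fusion already occurs for a planar state.
\end{abstract}

\section{Introduction}

Vehicles and spacecraft that localize cooperatively must combine estimates
whose errors have common sources. In a large network no agent knows the joint
covariance of these errors. It typically knows only bounds for some groups of
them. The agent must nevertheless report a fused estimate, together with a
matrix that bounds its mean square error (MSE) matrix whatever the missing
correlations are. Such a report is called \emph{conservative}.

Covariance intersection (CI) \cite{JU} and split covariance intersection (SCI)
\cite{Li,Cros} are the standard methods for this task. Pedroso, Heemels, and
Batista \cite{PHB} showed that both are cases of \emph{overlapping covariance
intersection} (OCI) \cite{PBH}, and that the best bound in a family going back
to Kahan \cite{Kahan} is found by a semidefinite program (SDP). Their solution
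is optimal subject to two restrictions: the rule is linear, and the bound comes
from the Kahan family.

Work on optimality has concentrated on the second restriction. For two
estimates, CI is the best conservative linear rule \cite{Reinhardt,Trumpf}, and
the corresponding result holds for SCI \cite{Cros}. For three or more, other
linear rules can improve on CI \cite{Reinhardt,Ajgl}. The best linear rule for
a general set of covariances is studied in \cite{Forsling}. The first
restriction has a classical justification: when the covariance is known,
Gaussian errors are admissible and least squares is minimax among all
estimators \cite{Radner}. Linear estimators are also nearly minimax for certain
constrained signals in Gaussian noise \cite{JN}. These results concern a scalar
risk. They do not cover a matrix bound over an uncertain covariance, for which
every direction of the state space can have its own worst covariance.

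In this paper, we determine how far linear fusion can be from the best
conservative fusion of any kind. The loss is unbounded, but it grows at most as
the squared logarithm of the state dimension, whatever convex information about
the covariance is available. To our knowledge, neither fact was known.

\subsection{Contributions}

The main result, Theorem~\ref{th:main}, is that the worst-case price of
linearity in OCI is of order $\min\{\log M,\log^2 n\}$. It has three parts.
\begin{itemize}
\item For any convex set of admissible covariances, a linear unbiased rule
matches the bound of any conservative rule within a factor $O(\log^2 n)$
(Theorem~\ref{th:gm}).
\item For OCI with $M$ bounds, the Kahan family matches any conservative rule
within a factor $O(\log M)$ (Theorem~\ref{th:kahan}). This part adapts the
randomization argument of Nemirovski, Roos, and Terlaky \cite{NRT}.
\item There are OCI problems on which an explicit nonlinear rule gains a factor
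of order $\min\{\log M,\log^2 n\}$ over every linear rule
(Theorem~\ref{th:sep}). This persists when each bound involves at most three
scalar estimates (Proposition~\ref{pr:local}).
\end{itemize}

\subsection{Notation}

The sets of positive semidefinite and positive definite $n\times n$ matrices
are $S^n_+$ and $S^n_{++}$, and $\preceq$ is the Loewner order. The Euclidean
norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $\col A$ is the column
space of $A$. The $j$th coordinate vector is $\delta_j$, and $\Delta^M$ is the
probability simplex in $\R^M$. Scalar functions act on vectors entrywise. The
letter $c$ denotes a positive absolute constant that may change between
occurrences.

\section{Fusion with Arbitrary Rules}\label{sec:problem}

In this section, we state the OCI problem without assuming linearity and give
the main result.

\subsection{Conservative Fusion Problem}

The estimates of a state $x\in\R^n$ are stacked as $z=Hx+e\in\R^o$, where $H$
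is known and has full column rank. The second moment of $e$ belongs to a known
nonempty set $\cS\subseteq S^o_+$. In an \emph{OCI problem with $M$ bounds}
\cite{PHB},
\begin{equation}\label{eq:oci}
\begin{split}
\cS&=\{R+CPC^\top : P\in\cP\},\\
\cP&=\{P\in S^m_{++}: W_bPW_b^\top\preceq X_b,\ b=1,\dots,M\},
\end{split}
\end{equation}
where $R\succeq0$, $C$, $W_b$, and $X_b\succ0$ are known. This set is nonempty
and convex.

A \emph{rule} is any Borel map $F:\R^o\to\R^n$. For a fixed $B\in S^n_{++}$,
the pair $(F,B)$ is \emph{conservative} if
\begin{equation}\label{eq:cons}
\E\big[(F(Hx+e)-x)(F(Hx+e)-x)^\top\big]\preceq B
\end{equation}
for every $x\in\R^n$ and every zero-mean $e$ with $\E[ee^\top]\in\cS$. Any bias
of $F$ counts toward the left side of \eqref{eq:cons}. Since $x$ is
unrestricted, a linear rule $F(z)=Kz$ satisfies \eqref{eq:cons} if and only if
\begin{equation}\label{eq:lin}
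KH=I,\qquad KSK^\top\preceq B\quad\forall S\in\cS .
\end{equation}
These are the constraints of the problems in \cite{PHB,Forsling}.

\subsection{Price of Linearity}

Let $\Gamma(n,M)$ be the infimum of the numbers $\lambda$ with the following
property. In every OCI problem with state dimension at most $n$ and at most $M$
bounds, and for every conservative pair $(F,B)$, there is a gain $K$ such that
$(K,\lambda B)$ is conservative. The comparison is in the Loewner order, so it
does not depend on an optimality criterion.

\begin{theorem}\label{th:main}
There are absolute constants $c_1,c_2>0$ such that, for all $n,M\geq1$,
\begin{equation*}
c_1\leq\frac{\Gamma(n,M)}{\min\{\ln(2M),\,\ln^2(2n)\}}\leq c_2 .
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

The upper bounds are presented in Section~\ref{sec:upper}, and the matching
construction in Section~\ref{sec:lower}.

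\section{Guarantees for Linear Fusion}\label{sec:upper}

The first guarantee uses no structure other than convexity.

\begin{theorem}\label{th:gm}
Let $\cS\subseteq S^o_+$ be nonempty and convex. If $(F,B)$ is conservative,
then there is a gain $K$ with $KH=I$ and
\begin{equation*}
KSK^\top\preceq c\ln^2(2n)\,B\quad\forall S\in\cS,
\end{equation*}
where $c$ is an absolute constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:gm}.
\end{proof}

The proof presents $F$ with a superposition of errors at $O(\log n)$ amplitude
scales and measures its response to each scale. The rule must suppress a single
large error. It must follow a sum of many small errors, because that sum
resembles a change of the state. Conservativeness limits how fast the response
can vary between these extremes. Arguments over dyadic scales also give the
logarithmic bounds for twisted sums of Hilbert spaces in \cite{ELP}.

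\begin{mdframed}[style=callout]
For a fixed state dimension and any convex covariance information, the gain
from nonlinear fusion stays bounded as the number of estimates grows.
\end{mdframed}

Theorem~\ref{th:gm} does not provide an efficient way to compute $K$. The
second guarantee concerns the gains that the SDP of \cite{PHB} searches over.
With $Y_b:=W_b^\top X_b^{-1}W_b$ and $\omega\in\Delta^M$, the Kahan family is
\begin{equation*}
\cP_{\mathrm{KF}}(\omega):=\Big\{P\in S^m_{++}:
P^{-1}\succeq\textstyle\sum_{b}\omega_bY_b\Big\}.
\end{equation*}
Each member contains $\cP$ \cite[Lemma~1]{PHB}.

\begin{theorem}\label{th:kahan}
Let $(F,B)$ be conservative for an OCI problem with $M$ bounds, and let
$\lambda_M:=16\ln(\sqrt2(M+1))$. Then there are $\omega\in\Delta^M$ and $K$
with $KH=I$ and
\begin{equation*}
K(R+CPC^\top)K^\top\preceq\lambda_MB\quad
\forall P\in\cP_{\mathrm{KF}}(\omega).
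\end{equation*}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:kahan}.
\end{proof}

Hence a family-optimal bound $B^\star$ for a criterion $J$ satisfies
$J(B^\star)\leq J(\lambda_MB)$ for every conservative pair $(F,B)$, linear or
not.

\section{Improvement by Nonlinear Fusion}\label{sec:lower}

In this section, we show that the orders in Theorems~\ref{th:gm}
and~\ref{th:kahan} are attained. Let $n\geq2$ be a power of two, and let $U$ be
an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$, that is, a
normalized Hadamard matrix. Take $R=0$, $C=I_{2n}$, and
\begin{equation}\label{eq:ex}
H=\frac1{\sqrt2}\begin{bmatrix}I\\U\end{bmatrix},\quad
\cP=\{P\succ0:\varepsilon^\top P\varepsilon\leq1\ \ \forall\varepsilon\in\cW\},
\end{equation}
where $\cW\subseteq\{\pm1\}^{2n}$. This describes two full-state estimates in
different frames, with $M=|\cW|$ variance bounds on signed sums of their
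errors. Note that $H^\top H=I$.

The rule is defined through
\begin{equation*}
\tau(s):=s\ln(1+1/|s|),\qquad \Phi(s):=\int_0^s\tau(s')\,ds',
\end{equation*}
with $\tau(0):=0$. Let $\sigma:=32\,|z-HH^\top z|$. If $\sigma=0$, set
$F_\star(z):=H^\top z$. Otherwise, set
\begin{equation}\label{eq:rule}
F_\star(z):=\argmin_{x\in\R^n}\ \sum_{j=1}^{2n}
\Phi\Big(\frac{(z-Hx)_j}{\sigma}\Big).
\end{equation}
This is a strictly convex problem. Its optimality condition is that of least
squares in which a residual $\rho$ has weight $\ln(1+\sigma/|\rho|)$. The
function $\tau$ is a variant of the Kalton--Peck map from Banach space theory
\cite{KP}.

\begin{theorem}\label{th:sep}
There is an absolute constant $n_0$ such that, for every power of two
$n\geq n_0$ and every $\kappa\in[\ln n,\ln^2n]$, there is a set $\cW$ with
$|\cW|\leq\exp(2\kappa)$ for which problem \eqref{eq:ex} has the following
properties.
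\begin{enumerate}
\item[(i)] Every conservative linear pair $(K,B)$ satisfies
\begin{equation}\label{eq:half}
\tfrac1n\tr B\geq(\det B)^{1/n}\geq\tfrac12 .
\end{equation}
\item[(ii)] The pair $(F_\star,\,448^2\kappa^{-1}I)$ is conservative.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:sep}.
\end{proof}

\begin{mdframed}[style=callout]
With $\kappa=\ln n$, there are at most $n^2$ bounds, and the trace of the best
linear bound exceeds that of $F_\star$ by a factor of order $\log n$. No
enlargement of the Kahan family can remove this loss.
\end{mdframed}

\begin{remark}
The rule $F_\star$ is odd and satisfies $F_\star(z+Hx)=F_\star(z)+x$. It is
therefore unbiased whenever $e$ and $-e$ have the same distribution, as for
Gaussian errors. The proofs of Theorems~\ref{th:gm} and~\ref{th:kahan} apply
\eqref{eq:cons} only to such symmetric errors. Thus Theorem~\ref{th:main} also
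holds if errors are assumed symmetric and rules are required to be unbiased.
\end{remark}

The bounds in \eqref{eq:ex} involve all the errors at once. The next result
shows that local bounds produce the same effect.

\begin{proposition}\label{pr:local}
For $n$ and $\kappa$ as in Theorem~\ref{th:sep}, there is an OCI problem with
state dimension $n$, $R=0$, $C=I$, and at most $2n\exp(2\kappa)$ bounds, each
on a principal submatrix of $P$ of order at most three, such that every
conservative linear pair satisfies \eqref{eq:half} and some rule is
conservative with $B=9\cdot448^2\kappa^{-1}I$.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:props}.
\end{proof}

The constants have not been optimized, and Theorem~\ref{th:sep} certifies an
improvement only in dimensions far beyond those of applications. A strict
improvement, which we do not quantify, needs only $n=2$ and eight bounds.

\begin{proposition}\label{pr:plane}
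Let $n\geq2$ be a power of two, and let $\cW$ in \eqref{eq:ex} consist of the
$2^{2n-1}$ sign vectors with first entry $1$. Every conservative linear pair
satisfies \eqref{eq:half}, and some rule is conservative with $B=\beta I$ for a
$\beta<1/2$.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:props}.
\end{proof}

\section{Conclusion}

Restricting OCI to linear rules costs a factor of order
$\min\{\log M,\log^2n\}$ in the worst case. The family-optimal SDP is within
$O(\log M)$ of every conservative rule, and no linear method has a guarantee of
smaller order in $M$. For arbitrary convex covariance information, the best
linear rule is within $O(\log^2n)$ of every conservative rule, and this order
is also sharp. The sharp constants, and the size of the nonlinear gain in the
dimensions met in cooperative localization, remain open.

\appendices

\section{Auxiliary Result}\label{ap:aux}

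Theorems~\ref{th:gm} and~\ref{th:kahan} are unchanged when $x$, $H$, and $F$
are replaced by $B^{-1/2}x$, $HB^{1/2}$, and $B^{-1/2}F$. We therefore take
$B=I$ in their proofs. For $Q\in S^o_+$, define
\begin{equation*}
g(Q):=\inf\{\lambda>0:Q\preceq\lambda S\text{ for some }S\in\cS\}.
\end{equation*}
The function $g$ is monotone and positively homogeneous. It is subadditive
because $\cS$ is convex. It is finite exactly when $\col Q\subseteq\col S_0$,
where $S_0\in\cS$ has maximal rank. On that cone it is Lipschitz, since
$Q\preceq Q'+\|Q-Q'\|\Pi_0$ for the orthogonal projector $\Pi_0$ onto
$\col S_0$. In particular, Jensen's inequality $g(\E Q)\leq\E g(Q)$ holds.

\begin{lemma}\label{lem:test}
Let $\cS$ be convex and let $(F,I)$ be conservative.
\begin{enumerate}
\item[(i)] For fixed $x,v\in\R^n$ and square-integrable $e$ of any mean,
\begin{equation*}
\E\ip{F(Hx+e)-x}{v}^2\leq2\max\{1,g(\E[ee^\top])\}\,|v|^2 .
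\end{equation*}
\item[(ii)] Let $x,v,e$ be square-integrable random vectors, with $x$ and $v$
measurable with respect to a $\sigma$-field $\mathcal G$. If
$\E g(\E[ee^\top|\mathcal G])\leq\lambda$, then
\begin{equation*}
\E|\ip{F(Hx+e)-x}{v}|\leq\big(2(1+\lambda)\,\E|v|^2\big)^{1/2}.
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q=\E[ee^\top]$ and $\lambda'>\max\{1,g(Q)\}$, and choose $S\in\cS$ with
$Q\preceq\lambda'S$. Let $e'$ have the law of $e$ with probability
$1/(2\lambda')$ and the law of $-e$ with the same probability. Otherwise, let
it be a centered Gaussian vector with covariance
$(S-Q/\lambda')/(1-1/\lambda')$. Then $e'$ is symmetric with second moment $S$.
Apply \eqref{eq:cons} to $e'$ and keep only the first component of the mixture.
This bounds the left side of (i) by $2\lambda'|v|^2$, which proves (i). For
(ii), apply (i) conditionally on $\mathcal G$ and use the Cauchy--Schwarz
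inequality.
\end{proof}

\section{Proof of Theorem~\ref{th:gm}}\label{ap:gm}

Let $\cA:=\{a:aa^\top\preceq S\text{ for some }S\in\cS\}$. It contains
$S^{1/2}y$ for all $S\in\cS$ and $|y|\leq1$. Hence it suffices to find $K$ with
$KH=I$ and $|Ka|\leq c\ln(2n)$ for all $a\in\cA$.

It is enough to do this for each finite set $\cA_0=-\cA_0\subseteq\cA$ with the
same span as $\cA$. Indeed, the restrictions to that span of the gains that
work for $\cA_0$ form a compact set, and these sets then have the finite
intersection property. Fix such an $\cA_0$ and let
\begin{equation*}
t:=\min_{KH=I}\ \max_{a\in\cA_0}|Ka| .
\end{equation*}
The minimum is attained, since it is the minimum of a norm over the affine
space of tuples $(Ka)_{a\in\cA_0}$. We assume $t>0$ and show that
$t\leq c\ln(2n)$.

\begin{lemma}\label{lem:dual}
There is a finitely supported random pair $(a,d)\in\cA_0\times\R^n$, with the
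same law as $(-a,-d)$, such that $|d|=1$ and
\begin{equation}\label{eq:dual}
\E[ad^\top]=tHD,\qquad D:=\E[dd^\top].
\end{equation}
\end{lemma}
\begin{proof}
Let $K$ be optimal. By the first-order condition for a maximum of finitely many
smooth convex functions, there is a law on $\{a\in\cA_0:|Ka|=t\}$ such that
$\E\ip{Ka}{K'a}=0$ whenever $K'H=0$. Symmetrizing this law preserves the
condition. Taking $K'=N(I-HK)$ with $N$ arbitrary gives
$\E[(a-HKa)(Ka)^\top]=0$. Set $d:=Ka/t$.
\end{proof}

Let $(a_j,d_j)$ be independent copies of this pair, and let
$\gamma_j\sim\mathcal N(0,I_n)$ be independent of them and of each other.
Define
\begin{align*}
u_j&:=\sqrt n\,d_j+\gamma_j, & V&:=\E[u_ju_j^\top]=nD+I,\\
r_j&:=a_j-HGu_j, & G&:=\sqrt n\,t\,DV^{-1}.
\end{align*}
By symmetry and \eqref{eq:dual},
\begin{equation}\label{eq:orth}
\E r_j=0,\qquad\E[r_ju_j^\top]=0 .
\end{equation}
The next lemma shows that conditioning on a long sum of the $u_j$ barely
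enlarges the second moment of the corresponding sum of the $r_j$. The estimate
does not depend on $o$.

\begin{lemma}\label{lem:clt}
For $s\geq4$, let $u:=s^{-1/2}\sum_{j=1}^su_j$ and
$r:=s^{-1/2}\sum_{j=1}^sr_j$. For an absolute constant $c_3$,
\begin{equation*}
\E g\big(\E[rr^\top|u]\big)\leq1+c_3n^{5/2}s^{-1/2}.
\end{equation*}
\end{lemma}
\begin{proof}
By \eqref{eq:orth}, $\E[aa^\top]=HGVG^\top H^\top+\E[r_1r_1^\top]$. Since
$g(aa^\top)\leq1$ and $V\succeq I$, we have $g(\E[r_1r_1^\top])\leq1$ and
$g(HGG^\top H^\top)\leq1$. Consequently,
\begin{equation}\label{eq:rj}
g(r_jr_j^\top)\leq2+2|u_j|^2 .
\end{equation}

Let $h:=(u_1+u_2)/\sqrt s$. Let $p$ and $q$ be the densities of $u$ and $u-h$,
respectively. By exchangeability,
\begin{equation}\label{eq:exch}
\begin{split}
p(y)\,\E[rr^\top|u=y]={}&\E[r_1r_1^\top q(y-h)]\\
&\hspace{-14mm}+\tfrac{s-1}{2}\,\E[(r_1r_2^\top+r_2r_1^\top)\,q(y-h)].
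\end{split}
\end{equation}
For $k\in\{1,3\}$, let $\rho_k(y,h)$ be $q(y-h)$ minus its Taylor polynomial of
degree $k-1$ in $h$. The density $q$ is a mixture of translates of the
$\mathcal N(0,(1-2/s)I)$ density, and $1-2/s\geq1/2$. Its $k$th derivative
along any unit vector therefore has $L^1$ norm at most $c$. The integral form
of the remainder gives
\begin{equation}\label{eq:rem}
\int|\rho_k(y,h)|\,dy\leq c|h|^k .
\end{equation}

A monomial of degree at most two in $(u_1,u_2)$ has degree at most one in $u_1$
or in $u_2$. By independence and \eqref{eq:orth}, its product with
$r_1r_2^\top$ has zero mean. Thus $q(y-h)$ can be replaced by $\rho_3$ in the
last term of \eqref{eq:exch}. Using
$\pm(r_1r_2^\top+r_2r_1^\top)\preceq r_1r_1^\top+r_2r_2^\top$, we bound
\eqref{eq:exch} above by
\begin{equation*}
q(y)\E[r_1r_1^\top]+\E[|\rho_1|r_1r_1^\top]
+\tfrac s2\E[|\rho_3|(r_1r_1^\top+r_2r_2^\top)].
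\end{equation*}
Apply $g$ and integrate over $y$. By \eqref{eq:rj} and \eqref{eq:rem}, the
quantity in the lemma is at most
\begin{equation*}
1+c\,\E\big[(1+|u_1|^2+|u_2|^2)(|h|+s|h|^3)\big].
\end{equation*}
The claim follows from $\E|u_j|^5\leq cn^{5/2}$ and H\"older's inequality.
\end{proof}

We now construct the input to $F$. Let $L\geq1$ be the least integer with
$2^L\geq c_3n^{5/2}$, so that $L\leq c\ln(2n)$. Take $L+1$ disjoint blocks of
indices and assign coefficients $\alpha_j$ as follows.
\begin{itemize}
\item The \emph{terminal block} consists of $j=1,\dots,s$, with $s:=4^L$ and
$\alpha_j=2^{-L}$.
\item For $k=1,\dots,L$, block $k$ has $N_k:=3\cdot4^{k-1}$ indices. Its
coefficients are a uniformly random arrangement of $4^{k-1}$ copies of
$2^{1-k}$ and $2\cdot4^{k-1}$ copies of $-2^{-k}$.
\end{itemize}
The arrangements are independent of each other and of all other variables. In
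block $k$, the coefficients sum to zero and their squares sum to $3/2$. Set
\begin{equation*}
z:=\textstyle\sum_j\alpha_ja_j .
\end{equation*}
This vector takes finitely many values, so $F(z)$ is bounded.

Given $\alpha$, the pairs $\operatorname{sign}(\alpha_j)(a_j,d_j)$ are
independent copies of $(a,d)$. Moreover, the number of indices with
$|\alpha_j|=2^{-k}$ is not random. Hence there are constants
$\phi_0,\dots,\phi_L$ such that
\begin{equation}\label{eq:resp}
\E[\ip{F(z)}{d_j}\,|\,\alpha]=\alpha_j\phi_k
\quad\text{whenever }|\alpha_j|=2^{-k}.
\end{equation}
We apply Lemma~\ref{lem:test}(ii) three times to this same $z$.

First, we bound the response to the largest scale. Exactly one index $j_0$ has
$|\alpha_{j_0}|=1$. Take $x=0$, $e=z$, and $v=d_{j_0}$, and condition on
$(\alpha,a_{j_0},d_{j_0})$. The conditional second moment of $z$ is
$a_{j_0}a_{j_0}^\top+\sum_{j\neq j_0}\alpha_j^2\E[aa^\top]$. Its value under
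$g$ is at most $\sum_j\alpha_j^2=3L/2+1$. Therefore,
\begin{equation}\label{eq:one}
|\phi_0|\leq(3L+4)^{1/2}.
\end{equation}

Second, we compare the scales. Take $x=0$, $e=z$, and
\begin{equation*}
v=\sum_{k=1}^L2^{1-k}\sum_{j\in\text{block }k}d_j .
\end{equation*}
Then $\E|v|^2=3L$, and \eqref{eq:resp} gives
\begin{equation*}
\E\ip{F(z)}{v}=\sum_{k=1}^L(\phi_{k-1}-\phi_k)=\phi_0-\phi_L .
\end{equation*}
Condition on all pairs $(a_j,d_j)$ in blocks $1,\dots,L$, but not on $\alpha$.
The coefficient vector of block $k$ has mean zero and second moment
\begin{equation*}
\frac{3/2}{N_k-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{N_k}\Big)
\preceq\frac{9}{4N_k}I .
\end{equation*}
Thus the contributions of the $L+1$ blocks to $z$ are conditionally independent
and centered. Block $k$ has conditional second moment at most
$\frac{9}{4N_k}\sum_{j\in\text{block }k}a_ja_j^\top$, and the terminal block
has $\E[aa^\top]$. The lemma applies with $\lambda=9L/4+1$ and yields
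\begin{equation}\label{eq:two}
|\phi_0-\phi_L|\leq\big(3L(9L/2+4)\big)^{1/2}.
\end{equation}

Third, we identify the response to the smallest scale. Form $u$ and $r$ of
Lemma~\ref{lem:clt} from the terminal block, and let $z'$ be the contribution
of the other blocks to $z$. Take $x=Gu$, $e=r+z'$, and $v=u/\sqrt n$, so that
$Hx+e=z$. Condition on $u$. The vector $z'$ is centered and independent of
$(r,u)$, and $g(\E[z'z'^\top])\leq3L/2$. By Lemma~\ref{lem:clt} and the choice
of $L$, we may take $\lambda=3L/2+2$. Since $\tr D=1$,
\begin{equation*}
\E|v|^2=2,\qquad\E\ip{x}{v}=\tr(GV)/\sqrt n=t .
\end{equation*}
The $\gamma_j$ are independent of $z$, so \eqref{eq:resp} gives
$\E\ip{F(z)}{v}=\sqrt s\,2^{-L}\phi_L=\phi_L$. Therefore,
\begin{equation}\label{eq:three}
|\phi_L-t|\leq(6L+12)^{1/2}.
\end{equation}

Adding \eqref{eq:one}, \eqref{eq:two}, and \eqref{eq:three} gives
$t\leq12L\leq c\ln(2n)$.\hfill$\square$

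\section{Proof of Theorem~\ref{th:kahan}}\label{ap:kahan}

For $\pi=(p_0,p)\in\R^o\times\R^m$, let $T\pi:=R^{1/2}p_0+Cp$. Define
$Q_0(\pi):=|p_0|^2$ and $Q_b(\pi):=p^\top Y_bp$ for $b\geq1$. On the subspace
$\cV:=\{\pi:T\pi\in\col H\}$, define a linear map $\ell$ by
$T\pi=H\ell(\pi)$.

First, let $\pi\in\cV$ satisfy $Q_b(\pi)\leq1$ for $b=0,\dots,M$. Then
$W_bpp^\top W_b^\top\preceq X_b$ for $b\geq1$, so
$(1-\eta)pp^\top+\eta P_0\in\cP$ for all $P_0\in\cP$ and $\eta\in(0,1)$. Since
$T\pi\pi^\top T^\top\preceq2(R+Cpp^\top C^\top)$, it follows that
$g(T\pi\pi^\top T^\top)\leq2$. Lemma~\ref{lem:test}(i) with $x=\pm\ell(\pi)$
and $e=-Hx$ gives $|F(0)\mp\ell(\pi)|\leq2$, so $|\ell(\pi)|\leq2$. By
homogeneity,
\begin{equation}\label{eq:max}
|\ell(\pi)|^2\leq4\max_{0\leq b\leq M}Q_b(\pi)\quad\forall\pi\in\cV .
\end{equation}

Second, let $\pi$ be a centered Gaussian vector in $\cV$ with covariance $Z$,
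and let $\mu>\max_b\E Q_b(\pi)$. Each $Q_b(\pi)/\mu$ is a nonnegative
combination of squared standard Gaussians with total weight at most one. By
convexity, $\E\exp(Q_b(\pi)/(4\mu))\leq\sqrt2$. Jensen's inequality then gives
$\E\max_bQ_b(\pi)\leq4\mu\ln(\sqrt2(M+1))$. With \eqref{eq:max},
\begin{equation*}
\E|\ell(\pi)|^2\leq\lambda_M\max_b\E Q_b(\pi).
\end{equation*}
Each expectation is linear in $Z$. The minimax theorem, over covariances on
$\cV$ with $\tr Z=1$ and weights $\theta\in\Delta^{M+1}$, yields $\theta$ such
that $|\ell|^2\leq\lambda_M\sum_{b=0}^M\theta_bQ_b$ on $\cV$. Choose
$\omega\in\Delta^M$ with $\omega_b\geq\theta_b$ for $b\geq1$, and let
$Q:=Q_0+\sum_{b\geq1}\omega_bQ_b$. Then $|\ell|^2\leq\lambda_MQ$ on $\cV$.

Third, let $\Pi$ be a linear projection onto $\cV$ such that $\pi-\Pi\pi$ is
$Q$-orthogonal to $\cV$. One exists even if $Q$ is singular, because normal
equations are always solvable. As $Q(\Pi\pi)\leq Q(\pi)$, we have
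$|\ell(\Pi\pi)|^2\leq\lambda_MQ(\pi)$ for all $\pi$. Define
\begin{equation*}
K(T\pi+Hx):=\ell(\Pi\pi)+x .
\end{equation*}
This is well defined, since $T\pi+Hx=0$ implies $\pi\in\cV$ and $\ell(\pi)=-x$.
Extend $K$ linearly to $\R^o$, and note that $KH=I$. If
$P\in\cP_{\mathrm{KF}}(\omega)$ and $\pi=(p_0,P^{1/2}p')$, then
$Q(\pi)\leq|p_0|^2+|p'|^2$. Hence
$\|K[R^{1/2}\ \ CP^{1/2}]\|^2\leq\lambda_M$, which is the
claim.\hfill$\square$

\section{Proof of Theorem~\ref{th:sep}}\label{ap:sep}

We start with statement (i), which holds for every $n$ and $\cW$ in
\eqref{eq:ex}. Each $\delta_j\delta_j^\top$ satisfies all the bounds, so it
lies in the closure of $\cP$. By \eqref{eq:lin},
$\delta_j^\top K^\top B^{-1}K\delta_j\leq1$. Summing over $j$ gives
$\tr(B^{-1}KK^\top)\leq2n$. Since $KK^\top\succeq KHH^\top K^\top=I$, we obtain
$\tr B^{-1}\leq2n$. The inequalities between the harmonic, geometric, and
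arithmetic means of the eigenvalues of $B$ give \eqref{eq:half}.

Statement (ii) rests on two lemmas. The first is a form of a known inclusion
for random sign polytopes \cite{LPRT}. We prove it from the $\epsilon$-net
theorem \cite{HW}: for the uniform measure on a finite subset of $\R^k$ and
$\eta\in(0,1/2)$, there are at most $c(k/\eta)\ln(k/\eta)$ points of the subset
that together meet every halfspace of measure at least $\eta$.

\begin{lemma}\label{lem:net}
For $n$ and $\kappa$ as in Theorem~\ref{th:sep}, let
$\cY:=\{y\in\R^{2n}:\|y\|_\infty\leq1,\ |y|^2\leq\kappa\}$. There is a set
$\cW\subseteq\{\pm1\}^{2n}$ with $|\cW|\leq\exp(2\kappa)$ such that every
$P\succeq0$ with $\varepsilon^\top P\varepsilon\leq1$ on $\cW$ satisfies
\begin{equation*}
\tr P\leq1,\qquad y^\top Py\leq16\quad\forall y\in\cY .
\end{equation*}
\end{lemma}
\begin{proof}
Put in $\cW$ the rows of a Hadamard matrix of order $2n$. The average of
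$\varepsilon^\top P\varepsilon$ over these rows is $\tr P$, which gives the
first claim.

Fix $f\neq0$, and let $y$ attain $h(f):=\max_{y\in\cY}\ip{y}{f}$. Let
$\varepsilon$ have independent $\pm1$ entries with means $y_j/2$, and put
$X:=\ip{\varepsilon}{f}$. Then $\E X=h(f)/2$,
$\operatorname{Var}X\geq\frac34|f|^2$, and $\E(X-\E X)^4\leq c|f|^4$. Hence
$\E X^4\leq c(\E X^2)^2$. By the Paley--Zygmund inequality applied to $X^2$,
the event $|X|\geq h(f)/4$ has probability at least an absolute constant
$c_4\in(0,1)$.

The density of $\varepsilon$ relative to the uniform measure has second moment
$\prod_j(1+y_j^2/4)\leq\exp(\kappa/4)$ under that measure. By the
Cauchy--Schwarz inequality and symmetry, the halfspace
$\{\varepsilon:\ip{\varepsilon}{f}\geq h(f)/4\}$ has uniform measure at least
$\eta:=\frac12c_4^2\exp(-\kappa/4)$.

Add to $\cW$ the points given by the $\epsilon$-net theorem for this $\eta$.
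Since $n\leq\exp(\kappa)$, we have
$|\cW|\leq c\kappa\exp(5\kappa/4)\leq\exp(2\kappa)$ if $n_0$ is large. Now
$\max_{\varepsilon\in\cW}\ip{\varepsilon}{f}\geq h(f)/4$ for every $f$, so
$\cY/4$ lies in the convex hull of $\cW$. Convexity of $y\mapsto y^\top Py$
gives the second claim.
\end{proof}

In the next lemma, part (a) is the approximate symmetry that underlies the
duality theory in \cite{KP}. Part (c) uses the discrete uncertainty principle
as in \cite{DS}.

\begin{lemma}\label{lem:tau}
Let $n\geq16$, $f\in\R^{2n}$, and $w\in\col H$ with $|w|=1$. Then
\begin{enumerate}
\item[(a)] $|\ip{\tau(f)}{w}-\ip{f}{\tau(w)}|\leq0.37\,(|f|^2+1)$;
\item[(b)] $\|\tau(w)\|_\infty\leq1$ and $|\tau(w)|\leq\ln n$;
\item[(c)] $\ip{\tau(w)}{w}\geq\frac1{16}\ln n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\tau$ is odd and continuous, and $|\tau|\leq1$. It is strictly
increasing, since $\tau'(s)=\ln(1+1/s)-1/(1+s)>0$ for $s>0$.

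(a) As a function of $\ln s$, $\ln(1+1/s)$ is $1$-Lipschitz. For
$0<|\beta|\leq|\alpha|$, it follows that
\begin{equation*}
|\tau(\alpha)\beta-\alpha\tau(\beta)|
\leq|\alpha\beta|\ln|\alpha/\beta|\leq0.37\,\alpha^2 ,
\end{equation*}
because $s\ln(1/s)\leq\exp(-1)$. The left side vanishes if $\beta=0$. Sum over
the entries.

(b) For each $j$, monotonicity gives
\begin{equation*}
|\tau(w_j)|\leq\max\{|w_j|,(2n)^{-1/2}\}\ln(1+\sqrt{2n}).
\end{equation*}
Thus $|\tau(w)|^2\leq2\ln^2(1+\sqrt{2n})\leq\ln^2n$.

(c) Fewer than $\sqrt n$ indices have $|w_j|>n^{-1/4}$. Suppose that $k_1$ of
them lie in the first half of the coordinates and $k_2$ in the second. The
corresponding principal submatrix of
$HH^\top=\frac12\left[\begin{smallmatrix}I&U^\top\\U&I\end{smallmatrix}\right]$
has norm at most $\frac12(1+\sqrt{k_1k_2/n})\leq\frac34$. These indices
therefore carry at most $3/4$ of $|w|^2$. The remaining ones give
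$\ip{\tau(w)}{w}\geq\frac14\ln(1+n^{1/4})$.
\end{proof}

Since $\tau$ is odd and strictly increasing, the objective in \eqref{eq:rule}
is strictly convex and coercive. Its minimizer is unique and depends
continuously on $z$ where $\sigma>0$, so $F_\star$ is Borel.

Take $\ln n_0>24$, and let $z=Hx+e$ and $\xi:=F_\star(z)-x$. Suppose first that
$\sigma>0$. The vector $r:=(z-HH^\top z)/\sigma$ is orthogonal to $\col H$ and
has norm $1/32$. The vector $f:=(e-H\xi)/\sigma$ minimizes $\sum_j\Phi(f_j)$
over $r+\col H$. For a unit vector $w\in\col H$, the derivative of this
objective at $r+w$ in the direction $w$ is, by Lemma~\ref{lem:tau},
\begin{equation*}
\ip{\tau(r+w)}{w}\geq\ip{r+w}{\tau(w)}-\tfrac34
\geq\tfrac1{32}\ln n-\tfrac34>0 .
\end{equation*}
Convexity along rays from $r$ gives $|f-r|<1$, so $|f|^2\leq1+2^{-10}$.

At the minimizer, $\ip{\tau(f)}{w}=0$. Lemma~\ref{lem:tau}(a) then gives
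$|\ip{f}{\tau(w)}|\leq3/4$. Since $\sigma\leq32|e|$, we obtain
$|\xi|\leq34|e|$ and, for every unit $w\in\col H$,
\begin{equation}\label{eq:point}
|\ip{\xi}{H^\top\tau(w)}|\leq|\ip{e}{\tau(w)}|+24|e| .
\end{equation}
Both inequalities also hold when $\sigma=0$, because then $H\xi=e$.

Finally, take $\cW$ from Lemma~\ref{lem:net}, and let $P=\E[ee^\top]$ satisfy
$\varepsilon^\top P\varepsilon\leq1$ on $\cW$. Let $\lambda$ be the largest
eigenvalue of $\E[\xi\xi^\top]$, let $v$ be a corresponding unit eigenvector,
and set $w:=Hv$. Since $\E[\xi\xi^\top]\succeq\lambda vv^\top$, the root mean
square of the left side of \eqref{eq:point} is at least
$\sqrt\lambda\,\ip{\tau(w)}{w}$. By Lemma~\ref{lem:tau}(b) and
$\kappa\leq\ln^2n$, the vector $\sqrt\kappa\,\tau(w)/\ln n$ lies in $\cY$.
Lemmas~\ref{lem:net} and~\ref{lem:tau}(c) now give
\begin{equation*}
\sqrt\lambda\,\frac{\ln n}{16}\leq\frac{4\ln n}{\sqrt\kappa}+24
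\leq\frac{28\ln n}{\sqrt\kappa}.
\end{equation*}
Hence $\lambda\leq448^2/\kappa$.\hfill$\square$

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}

The upper bound follows from Theorems~\ref{th:gm} and~\ref{th:kahan} and the
inclusion $\cP\subseteq\cP_{\mathrm{KF}}(\omega)$.

A single scalar estimate with variance at most one shows that
$\Gamma(n,M)\geq1$. This proves the lower bound when
$\min\{n,\sqrt M\}<2n_0$. Otherwise, let $n'$ be the largest power of two not
exceeding $\min\{n,\sqrt M\}$, and let
$\kappa:=\min\{\frac12\ln M,\ln^2n'\}$. Then $n'\geq n_0$,
$\kappa\in[\ln n',\ln^2n']$, and $\exp(2\kappa)\leq M$. Theorem~\ref{th:sep} in
dimension $n'$ gives $\Gamma(n,M)\geq\kappa/(2\cdot448^2)$. It remains to note
that $\kappa\geq c\min\{\ln(2M),\ln^2(2n)\}$.\hfill$\square$

\section{Proofs of Propositions~\ref{pr:local} and~\ref{pr:plane}}
\label{ap:props}

\begin{proof}[Proof of Proposition~\ref{pr:local}]
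Take $H$ and $\cW$ from Theorem~\ref{th:sep}. Let $\Lambda$ be the linear map
that appends to $z\in\R^{2n}$ the partial sums
$\sum_{j\leq k}\varepsilon_jz_j$, for $\varepsilon\in\cW$ and
$k=1,\dots,2n$. Use $\Lambda H$ as the new observation matrix. Denote the
errors of the original and appended estimates by $e_k$ and
$\zeta_{\varepsilon,k}$.

For each $(\varepsilon,k)$, let $\nu:=(1,-1,-\varepsilon_k)^\top$, and bound
the second moment of $(\zeta_{\varepsilon,k},\zeta_{\varepsilon,k-1},e_k)$ by
\begin{equation*}
3\Big(I-\frac{\nu\nu^\top}{|\nu|^2}\Big)
+\frac{\nu\nu^\top}{4n^2|\nu|^4}\succ0 .
\end{equation*}
For $k=1$, omit the middle entries.

Each such triple of entries of $\Lambda\delta_j$ is orthogonal to $\nu$ and has
squared norm at most three. Hence $\Lambda\delta_j\delta_j^\top\Lambda^\top$
satisfies all the bounds. The proof of Theorem~\ref{th:sep}(i), applied to
$K\Lambda$, gives \eqref{eq:half}.

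For any admissible error, $\zeta_{\varepsilon,2n}$ has root mean square at most
$\sqrt3$. Each
$\zeta_{\varepsilon,k}-\zeta_{\varepsilon,k-1}-\varepsilon_ke_k$, with
$\zeta_{\varepsilon,0}:=0$, has root mean square at most $1/(2n)$. Summing over
$k$ gives $\E\ip{\varepsilon}{e}^2\leq(\sqrt3+1)^2<9$ on $\cW$. Apply $F_\star$
to the original $2n$ estimates. Since $F_\star$ is positively homogeneous, the
bound of Theorem~\ref{th:sep}(ii) holds with an extra factor of nine.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:plane}]
Inequality \eqref{eq:half} was proved in Appendix~\ref{ap:sep}. Let
$r:=(I-HH^\top)z$ and $N(z):=H^\top r^3/|r|^2$, with the cube taken entrywise
and $N(z):=0$ if $r=0$. The map $N$ is continuous, odd, and homogeneous of
degree one. It satisfies $N(Hx+e)=N(e)$ and $|N(e)|\leq|e|$. Consider the rule
$H^\top z-\eta N(z)$ with $\eta>0$.

Given an admissible $e$, let $\mu$ be the law of $e/|e|$ weighted by $|e|^2$.
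This measure on the unit sphere has second moment $P=\E[ee^\top]$. The measures
whose second moment satisfies $\varepsilon^\top P\varepsilon\leq1$ for all sign
vectors have mass $\tr P\leq1$ and form a weakly compact set. The MSE in a unit
direction $v$ is at most $A_0-2\eta A_1+\eta^2$, where
\begin{equation*}
A_0:=(Hv)^\top P(Hv),\quad
A_1:=\int\ip{y}{Hv}\ip{N(y)}{v}\,d\mu(y).
\end{equation*}
Both are continuous in $(\mu,v)$.

By convexity, $y^\top Py\leq1$ on the cube $[-1,1]^{2n}$. Thus
$A_0\leq\|Hv\|_\infty^2\leq1/2$. Suppose that $A_0=1/2$. Then
$v=\pm\sqrt2H^\top\delta_j$ for some $j$, and $\sqrt2Hv=\pm(\delta_j+b)$, where
$b$ has $n$ entries $\pm n^{-1/2}$ in the half of the coordinates that does not
contain $j$. The point $\delta_j+b$ lies in the relative interior of a facet of
the cube and maximizes $y^\top Py$. This form is therefore constant on the
facet, which forces $P=\delta_j\delta_j^\top$. So $\mu$ is a probability
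measure on $\{\pm\delta_j\}$. The residual of $\delta_j$ is $(\delta_j-b)/2$,
and substitution gives $A_1=(1-1/n)/8\geq1/16$.

On the compact set where $A_1\leq1/32$, the value $A_0$ is thus bounded away
from $1/2$. Elsewhere, the MSE is at most $1/2-\eta/16+\eta^2$. For small
$\eta$, the supremum of the MSE over all $(\mu,v)$ is below $1/2$.
\end{proof}

\end{document}
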